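\documentclass{article}
\usepackage{times,amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1in]{geometry}
\usepackage[shortlabels]{enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathbb{A}}
\newcommand{\tA}{\widetilde{\mathbb{A}}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\rank}{rank}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Separating Paths with the Exponentially Weighted Signature}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We classify exponentially weighted signatures (EWS) by their expressive power. Linear functionals of the EWS with generator $A$ and lift $B$ are known to be universal up to the equivalence that the EWS induces on paths. We prove that the subspaces $\{(v,v'):Bv=e^{-rA}Bv'\}$, $r\geq0$, are a complete invariant of this equivalence: one EWS determines another if and only if its subspaces are contained in those of the other. The result holds for weakly geometric rough paths of any roughness, and for clocks that may stop or run backwards. On $d$ input channels, a single EWS of width $2d$ therefore determines every EWS of every width, and no narrower one does. We also give necessary and sufficient conditions for separating paths that have no time channel, under the time clock and under the variation clock. With a time channel and an injective lift, no condition on the generator is needed for the time clock, nor for clocks built from path increments when the paths lie in $W^{1,2}$. The exponent $2$ is sharp.
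\end{abstract}

\section{Introduction}

State-space models (SSMs) summarise a signal by weighting its past with a matrix exponential. The signature summarises a path by its iterated integrals, with no weighting. The exponentially weighted signature (EWS) of \citet{bloch} combines the two. It lifts each increment by a matrix $B$, multiplies it by $e^{-rA}$, where $r$ is the clock time that has passed since the increment occurred, and takes iterated integrals of the result. Its first level is an SSM.

The main theorem of \citet{bloch}, for paths of finite $p$-variation with $p<2$, shows that the EWS is group-like, obeys a modified Chen identity, and approximates every continuous function that is constant on paths with the same EWS. How much the last statement says depends on which paths those are. For the signature they are the tree-like equivalent paths \citep{hambly,bgly}. For the EWS, the same description applies to the re-weighted paths, but it does not show how the classes depend on $A$, $B$ and the clock. \citet[Corollary~4]{bloch} obtain separation when the path has a monotone channel, $B$ is injective, and two coordinates of the state read that channel alone, one with rate zero and one with a non-zero rate. These are exact algebraic constraints, which a learned generator and lift need not satisfy.

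This paper shows that the equivalence is governed by one linear effect, which we call aliasing. An increment $v'$ that occurred $r$ units of clock time before an increment $v$ enters the state in the same way as $v$ whenever $Bv=e^{-rA}Bv'$. It is easy to see that aliasing loses information. We prove the converse: whatever one EWS loses and another retains is due to an alias of the first that the second does not have.

\paragraph{Contributions}
\begin{enumerate}[leftmargin=1.5em]\setlength\itemsep{0pt}
\item The structure theorem of \citet{bloch} is extended to all $p\geq1$ and completed by a necessary and sufficient condition for one EWS to determine another (Theorem~\ref{thm:structure}).
\item The most expressive pairs $(A,B)$ are identified, and their equivalence is computed for Young paths (Corollary~\ref{cor:free}). They exist from width $2d$, and almost every lift gives one from width $2d+1$ if any lift does (Proposition~\ref{prop:generic}).
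\item For the time clock and the variation clock, the pairs that separate paths without any augmentation are characterised by rank conditions (Theorem~\ref{thm:plain}).
\item For time-augmented paths, the conditions on the generator are removed for the time clock, and for increment clocks on $W^{1,2}$. For arbitrary clocks they are replaced by the exact condition under which path and clock can be recovered (Theorem~\ref{thm:augmented}).
\end{enumerate}

\paragraph{Related work} Besides \citet{bloch}, the closest work is the exponentially fading memory (EFM) signature of \citet{efm}, which has a positive diagonal generator, the identity lift and the time clock. They construct it for rough paths on an infinite horizon, represent it as the signature of a re-weighted path, and prove uniqueness and universality for time-augmented paths. They also suggest duplicating a channel at several rates in order to model several time scales. Injectivity on augmented paths is known for Volterra signatures, which weight their integrals differently \citep{volterra,gvs}. We know of no earlier comparison theorem for the EWS or the EFM signature, and of no separation result for either without a monotone channel. Our proofs use the sewing theorem of \citet{lyons98}, and both the uniqueness of reduced paths and the idea of erasing loops in the signature path from \citet{bgly}.

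\paragraph{Background} Let $V=\R^d$ and $W=\R^m$, and fix $p,q\geq1$ with $1/p+1/q>1$. We write $\V^q$ for the continuous paths of finite $q$-variation, and $\Omega^p$ for the weakly geometric $p$-rough paths. The latter are identified with their increments $X_{s,t}$, so starting points play no role. For $p<2$ they are ordinary paths in $\V^p$ up to translation. The signature is $S(X)_{s,t}$, and we omit the subscripts when the interval is the whole domain. Linear maps act on tensors as algebra homomorphisms. For a matrix-valued $M\in\V^q$, the rough path $\int M\,dX$ is denoted by $M\cdot X$. Appendix~\ref{app:background} gives the details.

\section{The Exponentially Weighted Signature and its Aliases}\label{sec:ews}

\begin{definition}[Clocked path]
A clocked path is a pair $(X,\theta)\in\Omega^p([0,T];V)\times\V^q([0,T];\R)$. Its age is $\rho_u=\theta_T-\theta_u$.
\end{definition}

A clock in the sense of \citet{bloch} assigns one $\theta$ to each $X$, so a statement about all clocked paths applies to every clock. Their setting is $q=p<2$. The time clock is $\theta_t=t$, and the variation clock, for $p=1$, is $\theta_t=\|X\|_{1,[0,t]}$.

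\begin{definition}[EWS]
A pair $\A=(A,B)$ of width $m$ consists of a generator $A\in\R^{m\times m}$ and a lift $B\in\R^{m\times d}$. The EWS of $(X,\theta)$ over $[s,t]$ is
\begin{equation}\label{eq:ews}
S_{\A}(X;\theta)_{s,t}=S\big(K^{[t]}\cdot X\big)_{s,t},\qquad K^{[t]}_u=e^{-(\theta_t-\theta_u)A}B.
\end{equation}
\end{definition}

For $p<2$ this agrees with the definition by iterated integrals \citep[Theorem~1(i)]{bloch}. When no interval is named, the EWS is taken over $[0,T]$.

\begin{definition}[Aliasing]
The aliasing space of $\A$ at lag $r\in\R$ is
\[
E_r(\A)=\{(v,v')\in V\times V: Bv=e^{-rA}Bv'\}.
\]
The pair $\A$ is alias-free if $E_r(\A)=\{0\}$ for every $r>0$.
\end{definition}

Thus $E_r(\A)=\{0\}$ means that $\rank[\,B,\ e^{-rA}B\,]=2d$. This forces $B$ to be injective, in which case $E_0(\A)$ is the diagonal of $V\times V$. Exchanging $v$ and $v'$ maps $E_r(\A)$ onto $E_{-r}(\A)$.

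\begin{theorem}[Structure -- Appendices~\ref{app:transfer} and~\ref{app:structure}]\label{thm:structure}
Let $\A$ and $\tA$ be pairs on $V$, of any widths.
\begin{enumerate}[leftmargin=2em,label=\textup{(\roman*)}]
\item The EWS is group-like, and for $s\leq u\leq t$,
\[
S_{\A}(X;\theta)_{s,t}=\big(e^{-(\theta_t-\theta_u)A}S_{\A}(X;\theta)_{s,u}\big)\otimes S_{\A}(X;\theta)_{u,t}.
\]
\item On a compact set of clocked paths, the uniform closure of the linear functionals of $S_{\A}$ consists of the continuous functions that are constant on the level sets of $S_{\A}$.
\item The following are equivalent.
\begin{enumerate}[label=\textup{(\alph*)}]
\item $E_r(\A)\subseteq E_r(\tA)$ for every $r\geq0$.
\item Any two clocked paths with the same $S_{\A}$ have the same $S_{\tA}$.
\item On every compact set of clocked paths, every linear functional of $S_{\tA}$ is a uniform limit of linear functionals of $S_{\A}$.
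\end{enumerate}
\item The same equivalence holds when \textup{(b)} and \textup{(c)} are restricted to the time clock and \textup{(a)} is restricted to $0\leq r<T$.
\end{enumerate}
\end{theorem}

When (b) holds we say that $\A$ \emph{determines} $\tA$. Parts (i) and (ii) carry the theorem of \citet{bloch} over to rough paths by standard arguments, and the substance lies in (iii) and (iv). They show that two pairs induce the same equivalence exactly when they have the same aliasing spaces. For example, $\A$ determines the signature if and only if every alias has $v=v'$. If $B$ and $\tilde B$ are invertible, the aliasing spaces are graphs, and one pair determines the other only when $B^{-1}AB=\tilde B^{-1}\tilde A\tilde B$. On paths without a time channel, the signature and the EFM signatures with different rates are therefore pairwise incomparable.

The difficulty in (a)$\Rightarrow$(b) is that a re-weighted path can cancel itself along an arbitrary real tree, visiting each branch at many different ages, and it need not have a tangent at any point. We erase loops in a way that preserves the linear constraint on the increments, and compare two passages along a branch by induction on the rank of that constraint.

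\subsection{Alias-free pairs}

For $p,q<2$, let $e_0$ be an additional letter carrying the clock, and set
\[
\widehat S(X;\theta)=\exp(-\rho_0e_0)\otimes S(\theta,X)\in T((\R e_0\oplus V)).
\]
This is the signature of the path $(\theta,X)$, preceded by a segment on which only the clock moves, from $\theta_T$ to $\theta_0$.

\begin{corollary}[Maximal pairs -- Appendix~\ref{app:free}]\label{cor:free}
A pair determines every other pair if and only if it is alias-free, and such pairs exist if and only if $m\geq2d$. If $\A$ is alias-free and $p,q<2$, then two clocked paths have the same $S_{\A}$ if and only if they have the same $\widehat S$.
\end{corollary}

Width beyond $2d$ thus adds nothing to what the EWS can approximate as its depth grows. Two alias-free pairs of width $2d$, with $\lambda\neq\mu$ real, are
\begin{equation}\label{eq:examples}
A=\begin{pmatrix}\lambda I&0\\0&\mu I\end{pmatrix},\ B=\begin{pmatrix}I\\I\end{pmatrix}
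\qquad\text{and}\qquad
A=\begin{pmatrix}\lambda I&I\\0&\lambda I\end{pmatrix},\ B=\begin{pmatrix}0\\I\end{pmatrix}.
\end{equation}
With one more coordinate the lift can be drawn at random. The dimension count is the one used in delay embedding theorems \citep{sauer}.

\begin{proposition}[Generic lifts -- Appendix~\ref{app:free}]\label{prop:generic}
Let $m\geq2d+1$. If every real eigenspace of every $e^{-rA}$, $r>0$, has dimension at most $m-d$, then $(A,B)$ is alias-free for Lebesgue-almost every $B$. Otherwise it is alias-free for no $B$.
\end{proposition}

\section{Universality for Each Clock}\label{sec:clocks}

By Theorem~\ref{thm:structure}(ii), the EWS with a continuous clock approximates all continuous functions on a compact set of paths exactly when it separates that set. Table~\ref{tab:summary} summarises the conditions for separation. We begin with paths that have no time channel.

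\begin{theorem}[Unaugmented paths -- Appendix~\ref{app:plain}]\label{thm:plain}
\leavevmode
\begin{enumerate}[leftmargin=2em,label=\textup{(\roman*)}]
\item With the time clock, $S_{\A}$ is injective on $\Omega^p([0,T];V)$ if and only if $E_r(\A)=\{0\}$ for every $r\in(0,T)$.
\item With the variation clock, $S_{\A}$ determines the arclength parametrisation of every path of bounded variation if and only if $E_r(\A)=\{0\}$ for some $r>0$.
\end{enumerate}
\end{theorem}

In both cases the EWS retains the tree-like pieces that the signature discards. To see how the two conditions differ, take $d=1$, $m=2$, $B\neq0$ and a rotation generator with eigenvalues $a\pm i\nu$, $\nu>0$. Aliasing occurs exactly when $\nu r\in\pi\mathbb{Z}$. The time clock therefore separates paths if and only if $\nu T\leq\pi$, whereas the variation clock separates unparametrised paths of every length.

A path is \emph{time-augmented} if the increment of its first channel over every $[s,t]$ is $t-s$. This channel is counted in $d$. An \emph{increment clock} is $\theta_t=\int_0^tf(dX_u)$, where $X$ has bounded variation and $f\colon V\to\R$ is Lipschitz with $f(cv)=cf(v)$ for $c\geq0$. The integral means $\int f(dX/d\mu)\,d\mu$ for any measure $\mu$ dominating $|dX|$. On time-augmented piecewise linear paths with unit spacing, all five clocks of \citet[Table~1]{bloch} have this form. For instance, their gated clock has $f(v)=\mathrm{ReLU}(w\cdot v-bv^1)$.

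\begin{theorem}[Time-augmented paths -- Appendix~\ref{app:augmented}]\label{thm:augmented}
\leavevmode
\begin{enumerate}[leftmargin=2em,label=\textup{(\roman*)}]
\item With the time clock, any $A$ and any injective $B$, the EWS is injective on time-augmented paths in $\Omega^p$.
\item With any increment clock, any $A$ and any injective $B$, the EWS is injective on time-augmented paths in $W^{1,2}$. This fails on $\bigcap_{1\leq s<2}W^{1,s}$, already for the variation clock with $d=m=2$ and $B=I$.
\item The EWS determines both $X$ and $\rho$ among all time-augmented clocked paths if and only if $B$ is injective and, for some $r_0>0$,
\begin{equation}\label{eq:timefree}
v^1=v'^1=0\quad\text{whenever }(v,v')\in E_r(\A)\text{ and }0<r\leq r_0.
\end{equation}
\end{enumerate}
\end{theorem}

Under the hypotheses of \citet[Corollary~4]{bloch}, every alias satisfies both $v^1=v'^1$ and $v^1=e^{-\alpha r}v'^1$ with $\alpha\neq0$. Those hypotheses are thus a special case of (\ref{eq:timefree}).

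\begin{table}[th]
\centering\small
\caption{\small Conditions for separation, and the least width at which each can be met.}
\label{tab:summary}
\begin{tabular}{@{}llllc@{}}
\toprule
Paths & Clock & Condition & Status & Width\\
\midrule
$\Omega^p$ & time & $E_r=\{0\}$ for all $r\in(0,T)$ & exact & $2d$\\
$\V^1$, unparametrised & variation & $E_r=\{0\}$ for some $r>0$ & exact & $2d$\\
$\Omega^p$, time-augmented & time & $B$ injective & sufficient & $d$\\
$W^{1,2}$, time-augmented & increment & $B$ injective & sufficient & $d$\\
$\Omega^p$, time-augmented & also to be recovered & $B$ injective and (\ref{eq:timefree}) & exact & $d+1$\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusions}

The expressive power of an untruncated EWS is decided by the kernels of the matrices $[\,B,\ -e^{-rA}B\,]$. Inclusion of these kernels orders the pairs $(A,B)$, and the top of this order is reached at width $2d$. At that width the time clock and the variation clock need no monotone channel. When a time channel is present, an injective lift suffices for the time clock, and for increment clocks on $W^{1,2}$. Appendix~\ref{app:limitations} lists what the results do not cover.

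\appendix

\bigskip
Appendix~\ref{app:background} states the results that we quote and derives the facts about weighted and reduced paths that we need. Appendix~\ref{app:ews} proves a transfer principle for general matrix weights and then deduces the results of Sections~\ref{sec:ews} and~\ref{sec:clocks}.

\section{Limitations}\label{app:limitations}

The results concern the untruncated EWS on a finite horizon, with finite-dimensional $V$ and $W$. They give no approximation rates, and at a fixed depth a width above $2d$ may still help. The clock must satisfy $1/p+1/q>1$, which excludes a clock as rough as the path when $p\geq2$. The counterexamples for Theorem~\ref{thm:augmented}(iii) use clocks that are not monotone.

\section{Background}\label{app:background}

\subsection{Paths and integration}

A \emph{control} is a continuous superadditive function $\omega(s,t)\geq0$ that vanishes on the diagonal. A family of tensors $Z_{s,t}$ with scalar part one is \emph{multiplicative} if $Z_{s,u}\otimes Z_{u,t}=Z_{s,t}$. The space $\Omega^p([a,b];V)$ consists of the continuous multiplicative families in the free nilpotent group of step $\lfloor p\rfloor$ that have finite $p$-variation for the Carnot--Carath\'eodory norm. It carries the $p$-variation topology, and $\|X\|^p_{p,[s,t]}$ is a control \citep{fv}. We set $X_{t,s}=X_{s,t}^{-1}$ and $(X\circ\alpha)_{s,t}=X_{\alpha(s),\alpha(t)}$ for continuous monotone $\alpha$. Concatenation is written $*$ and reversal $\overleftarrow{X}$. We use two theorems of \citet[Theorems~2.2.1 and~3.3.1]{lyons98}; see also \citet[Chapter~9]{fv} for the first.

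\emph{Extension.} Each $X\in\Omega^p$ has a unique multiplicative extension $S(X)$ to all depths with finite $p$-variation. It is group-like, depends continuously on $X$, and satisfies $|S(X)^{(n)}_{s,t}|\leq C_n\|X\|^n_{p,[s,t]}$.

\emph{Sewing.} Let $\kappa>1$, and let $Y_{s,t}\in T^{\lfloor p\rfloor}(W)$ be continuous with scalar part one. Suppose that $|Y^{(n)}_{s,t}|\leq\omega(s,t)^{n/p}$ and $|Y_{s,u}\otimes Y_{u,t}-Y_{s,t}|\leq\omega(s,t)^\kappa$. Then there is a continuous multiplicative $Z$ with $|Z_{s,t}-Y_{s,t}|\leq C\omega(s,t)^\kappa$, where $C$ depends only on $p$, $\kappa$ and a bound for $\omega(a,b)$.

From now on $\kappa=\min\{1/p+1/q,\,(\lfloor p\rfloor+1)/p\}>1$. We write $Y_{s,t}\approx Z_{s,t}$ if, at each depth under consideration, the difference is at most $C\omega(s,t)^\kappa$ for some control $\omega$. If $Z$ is multiplicative and bounded and $Y\approx Z$ up to depth $N$, then for any partition $(t_i)$ of $[s,t]$, up to depth $N$,
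\begin{equation}\label{eq:products}
\Big|\bigotimes_iY_{t_i,t_{i+1}}-Z_{s,t}\Big|\leq C\max_i\omega(t_i,t_{i+1})^{\kappa-1}.
\end{equation}
To see this, substitute $Y=Z+(Y-Z)$ and expand. Only terms with at most $N$ error factors survive, and each run of factors $Z$ merges into one bounded increment. In particular,
\begin{equation}\label{eq:unique}
Y\approx Z\text{ with $Y$ also multiplicative}\quad\Longrightarrow\quad Y=Z.
\end{equation}

The next lemma is a standard application of sewing. A more general theory of time-varying integrands is given by \citet{ly}.

\begin{lemma}\label{lem:weight}
For $X\in\Omega^p([a,b];V)$ and $M\in\V^q([a,b];L(V,W))$ there is a unique $M\cdot X\in\Omega^p([a,b];W)$ with $(M\cdot X)_{s,t}\approx M_sX_{s,t}$. Its first level is the Young integral, and the following hold.
\begin{enumerate}[leftmargin=2em,label=\textup{(\roman*)}]
\item $L\cdot(M\cdot X)=(LM)\cdot X$ for $L\in\V^q$, and $M\cdot X=MX$ for constant $M$. The operation commutes with restriction, concatenation and continuous monotone changes of time.
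\item With $\omega(s,t)=\|X\|_{p,[s,t]}^p+\|M\|^q_{q,[s,t]}$, at every depth $n$,
\begin{equation}\label{eq:local}
\big|S(M\cdot X)^{(n)}_{s,t}-M_sS(X)^{(n)}_{s,t}\big|\leq C\omega(s,t)^\kappa,
\end{equation}
where $C$ depends on $M$ and $X$ only through bounds for $\sup|M|$ and $\omega(a,b)$.
\item $\|M\cdot X\|_{p,[s,t]}\leq C\|X\|_{p,[s,t]}$, where $C$ depends on $M$ and $X$ only through bounds for $\sup|M|$ and $\|M\|_{q,[a,b]}$.
\item Each depth of $S(M\cdot X)$ is continuous in $(M,X)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $Y_{s,t}=M_sX_{s,t}$. Then
\[
Y_{s,u}\otimes Y_{u,t}-Y_{s,t}=M_sX_{s,u}\otimes(M_uX_{u,t}-M_sX_{u,t})=O\big(\omega(s,t)^{1/q+1/p}\big).
\]
Sewing, with a multiple of $\omega$, gives $M\cdot X$ and (\ref{eq:local}) for $n\leq\lfloor p\rfloor$. By (\ref{eq:products}) its increments are limits of products of group elements, so they lie in the group. Moreover $\|M\cdot X\|_{p,[s,t]}\leq C\omega(s,t)^{1/p}$. For $n>\lfloor p\rfloor$ both terms in (\ref{eq:local}) are therefore $O(\omega(s,t)^{n/p})$, which proves (ii).

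Uniqueness and (i) follow from (\ref{eq:unique}), since in each identity the two sides have the same local approximation. For reversal we use that $M_sX_{s,t}\approx M_tX_{s,t}$, and that inversion in the group is the restriction of a linear map. For (iii), apply the bound above on $[s,t]$ to $cX$ with $c=1/\|X\|_{p,[s,t]}$, and use $M\cdot(cX)=c(M\cdot X)$. For (iv), the controls along a convergent sequence are bounded, and are uniformly small on short intervals. By (\ref{eq:products}) and (\ref{eq:local}), $S(M\cdot X)$ is then a uniform limit, along that sequence, of the continuous functions $\bigotimes_iM_{t_i}S(X)_{t_i,t_{i+1}}$.
\end{proof}

\subsection{Reduced paths}

The \emph{signature path} of $Z\in\Omega^p([a,b];W)$ is $u\mapsto S(Z)_{a,u}$. We call $Z$ \emph{reduced} if $S(Z)_{s,t}=\one$ implies that $Z$ is constant on $[s,t]$, so that its signature path is injective apart from pauses.

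\begin{theorem}[{\citealp[Lemma~4.6]{bgly}}]\label{thm:bgly}
If $Z,Z'\in\Omega^p$ have injective signature paths and $S(Z)=S(Z')$, then $Z=Z'\circ\psi$ for an increasing homeomorphism $\psi$ between their domains.
\end{theorem}

\begin{lemma}\label{lem:reduced}
\textup{(i)} If $Z$ and $Z'$ are reduced and $S(Z)=S(Z')$, then $Z\circ\alpha=Z'\circ\alpha'$ for some continuous non-decreasing surjections $\alpha,\alpha'$ from a common interval.

\textup{(ii)} If there is $\eta>0$ such that $S(Z)_{s,t}\neq\one$ whenever $0<t-s\leq\eta$, then the signature path of $Z$ is injective.
\end{lemma}

\begin{proof}
(i) Let the domains be $[a,b]$ and $[a',b']$. If the signature is $\one$, both paths are constant. Otherwise put $\sigma(u)=\|Z\|^p_{p,[a,u]}/\|Z\|^p_{p,[a,b]}$. This function is continuous and non-decreasing, and it is constant on exactly those intervals on which $Z$ is. Hence $Z=\gamma\circ\sigma$, where $\gamma\in\Omega^p([0,1];W)$ has an injective signature path. Likewise $Z'=\gamma'\circ\sigma'$. By Theorem~\ref{thm:bgly} we may take $\gamma'=\gamma$, after composing $\sigma'$ with a homeomorphism.

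Write $\sigma^{-1}(y)=[a_y,b_y]$ and $\sigma'^{-1}(y)=[a'_y,b'_y]$. The set
\[
\bigcup_{y\in[0,1]}\big([a_y,b_y]\times\{a'_y\}\big)\cup\big(\{b_y\}\times[a'_y,b'_y]\big)
\]
is totally ordered coordinatewise. The map $(u,u')\mapsto u+u'$ sends it bijectively onto $[a+a',b+b']$, because $y\mapsto a_y+a'_y$ is strictly increasing and left-continuous, with right limits $b_y+b'_y$. The components $\alpha,\alpha'$ of the inverse are non-decreasing, $1$-Lipschitz and onto, and $\sigma\circ\alpha=\sigma'\circ\alpha'$.

(ii) Otherwise, by compactness, there are $s<t$ with $S(Z)_{s,t}=\one$ and $t-s$ minimal. Let $u$ be their midpoint. Then $Z|_{[s,u]}$ and the reversal of $Z|_{[u,t]}$ have injective signature paths and the same signature. Theorem~\ref{thm:bgly} gives $s'\in(s,u)$ and $t'\in(u,t)$ with $S(Z)_{s',t'}=\one$, which contradicts minimality.
\end{proof}

\section{The EWS}\label{app:ews}

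\subsection{A transfer principle}\label{app:transfer}

All matrix-valued paths in this subsection belong to $\V^q$. Let $Z\in\Omega^p([a,b];W)$ have signature path $\phi$. A closed set $F\subseteq[a,b]$ containing $a$ and $b$ is \emph{admissible} if $\phi$ takes the same value at the two ends of each gap, that is, of each component of $[a,b]\setminus F$. Let $\phi^F$ equal $\phi$ on $F$ and take that common value on each gap. The first lemma shows that erasing loops in this way preserves linear constraints on the increments.

\begin{lemma}\label{lem:erase}
For admissible $F$, the path $\phi^F$ is the signature path of some $Z^F\in\Omega^p$ with $\|Z^F\|_{p,[s,t]}\leq\|Z\|_{p,[s,t]}$ for all $s\leq t$. If $\Pi\cdot Z=Z$, then $\Pi\cdot Z^F=Z^F$. There is an admissible $F$ for which $Z^F$ is reduced.
\end{lemma}

\begin{proof}
If $[s,t]$ misses $F$, the increment of $\phi^F$ over it is $\one$. Otherwise the increment is $S(Z)_{s',t'}$, where $s'$ and $t'$ are the first and last points of $F\cap[s,t]$. This gives continuity and the variation bound, and uniqueness in the extension theorem shows that $\phi^F$ is the signature path of its truncation $Z^F$. If $\Pi\cdot Z=Z$, then in the second case
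\[
Z^F_{s,t}=Z_{s',t'}\approx\Pi_{s'}Z_{s',t'}\approx\Pi_sZ_{s',t'}=\Pi_sZ^F_{s,t},
\]
with errors $O(\omega(s,t)^\kappa)$ for the control of $(\Pi,Z)$. In the first case both ends equal $\one$. Hence $\Pi\cdot Z^F=Z^F$.

Let $F$ be the intersection of a chain of admissible sets, and let $(c,c')$ be a gap of $F$. By compactness, for each small $\varepsilon>0$ some member of the chain misses $[c+\varepsilon,c'-\varepsilon]$. That member has a gap whose ends are within $\varepsilon$ of $c$ and $c'$. Letting $\varepsilon\to0$ gives $\phi(c)=\phi(c')$, so $F$ is admissible. By Zorn's lemma there is a minimal admissible set $F$. Suppose that $\phi^F(s)=\phi^F(t)$ with $s<t$, and let $s_-\leq s$ and $t_+\geq t$ be the nearest points of $F$. Then $\phi(s_-)=\phi(t_+)$, so $F\setminus(s_-,t_+)$ is admissible. By minimality $(s_-,t_+)$ is a gap, and $Z^F$ is constant on $[s,t]$.
\end{proof}

The second lemma replaces the statement that a path constrained to two subspaces has its tangent in their intersection. The dimension of the intersection may vary with time.

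\begin{lemma}\label{lem:two}
Let $Y\in\Omega^p([a,b];W)$, and let $\Pi,\Pi'$ be paths of projections with $\Pi\cdot Y=\Pi'\cdot Y=Y$. If $M_u$ and $M'_u$ agree on $\im\Pi_u\cap\im\Pi'_u$ for every $u$, then $M\cdot Y=M'\cdot Y$.
\end{lemma}

\begin{proof}
Put $D=M'-M$ and $N=(I-\Pi,I-\Pi')\colon W\to W\oplus W$, so that $\ker N_u\subseteq\ker D_u$. On any subinterval, and for any $L$ and $Q_1$, Lemma~\ref{lem:weight}(i) gives
\[
\big(L+Q_1(I-\Pi)\big)\cdot Y=\big(L+Q_1(I-\Pi)\big)\cdot(\Pi\cdot Y)=(L\Pi)\cdot Y=L\cdot Y.
\]
The same holds for $\Pi'$. Applying the two identities in turn, we obtain
\begin{equation}\label{eq:annihilate}
(M+QN)\cdot Y=M\cdot Y\qquad\text{for every }Q.
\end{equation}

Call a time \emph{good} if $M\cdot Y$ and $M'\cdot Y$ have the same increments in a neighbourhood of it. By multiplicativity they have the same increment over any compact interval of good times. Suppose that some time is not good, and among such times choose $u_0$ with $j=\rank N_{u_0}$ maximal.

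Choose linear maps $R_1\colon W\oplus W\to\R^j$ and $R_2\colon\R^j\to W$ with $R_1N_{u_0}R_2$ invertible. It remains invertible on a compact interval $U$ that is a neighbourhood of $u_0$ in $[a,b]$. On $U$ we have $\rank N\geq j$, and $G=R_2(R_1NR_2)^{-1}R_1$ belongs to $\V^q$ (take $G=0$ if $j=0$). The map $G_uN_u$ is the identity on $\im R_2$ and zero on $\ker N_u$. When $\rank N_u=j$ these subspaces are complementary, so $I-G_uN_u$ takes values in $\ker N_u$, and $D_u=D_uG_uN_u$. Thus $M''=M+DGN$ equals $M'$ at every time of rank $j$ in $U$. By (\ref{eq:annihilate}), $M''\cdot Y=M\cdot Y$ on $U$.

Let $[s,t]\subseteq U$. If it contains no time of rank $j$, then all its times are good by the maximality of $j$, and $(M''\cdot Y)_{s,t}=(M'\cdot Y)_{s,t}$. If it contains one, then $|M''_s-M'_s|\leq\|M''-M'\|_{q,[s,t]}$, so
\[
(M''\cdot Y)_{s,t}\approx M''_sY_{s,t}\approx M'_sY_{s,t}\approx(M'\cdot Y)_{s,t}.
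\]
By (\ref{eq:unique}), $M'\cdot Y=M''\cdot Y=M\cdot Y$ on $U$. Hence $u_0$ is good, a contradiction.
\end{proof}

\begin{proposition}[Transfer]\label{prop:transfer}
Let $X\in\Omega^p([a,b];V)$ with $a<b$. Let $K$, $\tilde K$ and $J$ take values in $L(V,W)$, $L(V,\tilde W)$ and $L(W,V)$, with $KJK=K$. Suppose that there is a finite set $\Sigma$ such that
\begin{equation}\label{eq:hyp}
K_uv=K_{u'}v'\ \Longrightarrow\ \tilde K_uv=\tilde K_{u'}v'\qquad\text{for all }u,u'\notin\Sigma\text{ and }v,v'\in V.
\end{equation}
Then $S(K\cdot X)=\one$ implies $S(\tilde K\cdot X)=\one$.
\end{proposition}

\begin{proof}
Put $Z=K\cdot X$, $\Pi=KJ$ and $M=\tilde KJ$. Then $\Pi_u$ is a projection onto $\im K_u$, and $\Pi\cdot Z=Z$. Taking $u=u'$ and $v'=J_uK_uv$ in (\ref{eq:hyp}) gives $\tilde KJK=\tilde K$ off $\Sigma$, and hence everywhere by continuity. Therefore $M\cdot Z=\tilde K\cdot X$. Any $w\in\im\Pi_u\cap\im\Pi_{u'}$ satisfies $K_uJ_uw=K_{u'}J_{u'}w$, so
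\begin{equation}\label{eq:agree}
M_u=M_{u'}\quad\text{on }\im\Pi_u\cap\im\Pi_{u'},\qquad u,u'\notin\Sigma.
\end{equation}
An \emph{arc} is a reduced path $\Gamma$ on a subinterval of $[a,b]$ with $\Pi\cdot\Gamma=\Gamma$. Restrictions of arcs are arcs. Put $h(\Gamma)=S(M\cdot\Gamma)$.

\emph{Step 1. If two arcs satisfy $S(\Gamma)=S(\Gamma')^{\pm1}$, then $h(\Gamma)=h(\Gamma')^{\pm1}$, with the same sign.} By Lemma~\ref{lem:reduced}(i) there are continuous monotone surjections with $\Gamma\circ\alpha=\Gamma'\circ\alpha'=:Y$. Here $\alpha$ is non-decreasing, and $\alpha'$ is non-decreasing or non-increasing according to the sign. We have $(\Pi\circ\alpha)\cdot Y=(\Pi\circ\alpha')\cdot Y=Y$. The set $\alpha^{-1}(\Sigma)\cup\alpha'^{-1}(\Sigma)$ is a finite union of closed intervals, on each of which $Y$ is constant. On every compact interval in its complement, (\ref{eq:agree}) and Lemma~\ref{lem:two} give $(M\circ\alpha)\cdot Y=(M\circ\alpha')\cdot Y$. By continuity and multiplicativity this identity holds on the whole domain. The signatures of its two sides are $h(\Gamma)$ and $h(\Gamma')^{\pm1}$.

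\emph{Step 2. A multiplicative family.} By Lemma~\ref{lem:erase}, each $[s,t]$ carries an arc $\Gamma^{s,t}$ with $S(\Gamma^{s,t})=S(Z)_{s,t}$ and $\|\Gamma^{s,t}\|_{p,[s,t]}\leq\|Z\|_{p,[s,t]}$. Put $h_{s,t}=h(\Gamma^{s,t})$.

Given $s\leq u\leq t$, let $Y=\Gamma^{s,u}*\Gamma^{u,t}$, with signature path $\phi$. Let $c$ be the first time in $[s,u]$ with $\phi(c)\in\phi([u,t])$, and let $c'$ be the last time in $[u,t]$ with $\phi(c')=\phi(c)$. The set $F=[s,c]\cup[c',t]$ is admissible for $Y$. Since $\phi([s,c))$ is disjoint from $\phi([u,t])$, the path $Y^F$ is reduced. It is therefore an arc with signature $S(Z)_{s,t}$. The arcs $Y|_{[c,u]}$ and $Y|_{[u,c']}$ have mutually inverse signatures. Two applications of Step 1 give
\[
h_{s,u}\otimes h_{u,t}=h(Y|_{[s,c]})\otimes h(Y|_{[c,u]})\otimes h(Y|_{[u,c']})\otimes h(Y|_{[c',t]})=h(Y^F)=h_{s,t}.
\]

\emph{Step 3. Identification.} Apply (\ref{eq:local}) to $\Gamma^{s,t}$ and to $Z$. The variation bound on $\Gamma^{s,t}$ allows us to use the control of $(M,Z)$ and a constant independent of $s$ and $t$. Thus, at every depth,
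\[
h_{s,t}\approx M_sS(\Gamma^{s,t})=M_sS(Z)_{s,t}\approx S(M\cdot Z)_{s,t}.
\]
By (\ref{eq:unique}), $h_{s,t}=S(\tilde K\cdot X)_{s,t}$. If $S(Z)=\one$, then the reduced path $\Gamma^{a,b}$ is constant, and $h_{a,b}=\one$.
\end{proof}

\subsection{The structure theorem}\label{app:structure}

For a clocked path with age $\rho$ we write from now on
\[
K=e^{-\rho A}B,\qquad J=B^+e^{\rho A},\qquad Z=K\cdot X,
\]
where $B^+$ is the Moore--Penrose inverse. Primes denote the same objects for a second path. Then $S_{\A}(X;\theta)=S(Z)$ and $KJK=K$, and $JK=I$ when $B$ is injective. Moreover,
\begin{equation}\label{eq:lag}
e^{-rA}Bv=e^{-r'A}Bv'\quad\Longleftrightarrow\quad(v,v')\in E_{r'-r}(\A).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:structure}]
(i) The EWS is a signature, so it is group-like. The identity follows from multiplicativity, since $K^{[t]}=e^{-(\theta_t-\theta_u)A}K^{[u]}$.

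(ii) We argue as in \citet{bloch}. The linear functionals of $S_{\A}$ are continuous by Lemma~\ref{lem:weight}(iv). They form a unital algebra by (i), and they separate the level sets of $S_{\A}$. The Stone--Weierstrass theorem gives the claim.

(iii) and (iv). Statement (b) implies (c) by (ii), and (c) implies (b) on taking sets of two points.

Assume (a), and let $(X,\theta)$ and $(X',\theta')$ have the same $S_{\A}$. On $[0,2T]$ put $Y=X*\overleftarrow{X'}$, and let $\varrho_u=\rho_u$ for $u\leq T$ and $\varrho_u=\rho'_{2T-u}$ for $u\geq T$. Both ages vanish at $T$, so $\varrho\in\V^q$. For every locally Lipschitz matrix function $k$,
\begin{equation}\label{eq:double}
S\big(k(\varrho)\cdot Y\big)=S\big(k(\rho)\cdot X\big)\otimes S\big(k(\rho')\cdot X'\big)^{-1}.
\end{equation}
By symmetry (a) also holds at negative lags. By (\ref{eq:lag}), the weights $e^{-\varrho A}B$ and $e^{-\varrho\tilde A}\tilde B$ then satisfy (\ref{eq:hyp}) with $\Sigma=\emptyset$. Proposition~\ref{prop:transfer} and (\ref{eq:double}) give (b). For the time clock, $\varrho_u=|T-u|$, and we take $\Sigma=\{0,2T\}$. Only lags with $|r|<T$ then occur.

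Assume (b), and let $(v,v')\in E_r(\A)$ with $r\geq0$. Take $\theta_t=\theta'_t=ct$ with $cT>r$, where $c=1$ in case (iv). For small $\varepsilon>0$, let $X$ have velocity $v$ on $[T-\varepsilon,T]$, and let $X'$ have velocity $v'$ on $[T-r/c-\varepsilon,T-r/c]$. Both paths are constant elsewhere. At time $y\in[0,\varepsilon]$ before the end of these intervals, $Z$ and $Z'$ have velocities $e^{-cyA}Bv$ and $e^{-cyA}e^{-rA}Bv'$, which are equal. Hence the paths have the same $S_{\A}$, and by (b) the same $S_{\tA}$. At depth one this reads
\[
\Big(\int_0^\varepsilon e^{-cy\tilde A}\,dy\Big)\big(\tilde Bv-e^{-r\tilde A}\tilde Bv'\big)=0.
\]
The integral is invertible for small $\varepsilon$, so $(v,v')\in E_r(\tA)$.
\end{proof}

\subsection{Alias-free pairs}\label{app:free}

\begin{proof}[Proof of Corollary~\ref{cor:free}]
An alias of the first pair in (\ref{eq:examples}) satisfies $v=e^{-\lambda r}v'=e^{-\mu r}v'$. An alias of the second satisfies $v=e^{-\lambda r}v'$ and $rv'=0$. Both pairs are therefore alias-free, and they remain so when padded with zeros. The rank condition rules out $m<2d$. If $\A$ is alias-free, then $E_0(\A)$ is the diagonal, which lies in every $E_0(\tA)$, so $\A$ determines every pair. Conversely, a pair that determines an alias-free pair is alias-free by Theorem~\ref{thm:structure}(iii).

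Now let $p,q<2$. Prepending a segment on which only the clock moves does not change the EWS. Each truncation of the EWS solves a linear equation driven by $(\theta,X)$, and its terminal value is a convergent series in the signature of that driver \citep[Proposition~1 and Appendices~B.4 and~C.3]{bloch}. Hence $\widehat S$ determines every EWS.

For the converse we eliminate the letter $e_0$ by variation of constants. A related elimination by partial integration appears in \citet{hp}. In $T^N(\R e_0\oplus V)$ put
\[
G_u=\exp(-\rho_0e_0)\otimes S(\theta,X)_{0,u}\otimes\exp(\rho_ue_0).
\]
Then $G_0=\one$, and $G_T$ is the truncation of $\widehat S$. Since $d\rho=-d\theta$, the product rule gives
\[
dG_u=G_u\otimes\exp(-\rho_ue_0)\otimes dX_u\otimes\exp(\rho_ue_0)=G_u\otimes e^{-\rho_u\tilde A}\tilde B\,dX_u.
\]
Here $\tilde W$ is the space of truncated tensors with zero scalar part, $\tilde Aw=e_0\otimes w-w\otimes e_0$, and $\tilde B\colon V\to\tilde W$ is the inclusion. Picard iteration stops after $N$ steps and expresses $G_T$ as a linear image of $S_{\tA}(X;\theta)$. An alias-free pair determines $\tA$ for every $N$, and hence determines $\widehat S$.
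\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:generic}]
We may restrict attention to injective $B$, since the others form a null set and are never alias-free. An eigenspace of $e^{-rA}$ with real eigenvalue $c$ and dimension above $m-d$ contains some $Bv\neq0$, and then $(cv,v)\in E_r(\A)$. This proves the second claim.

For the first, consider a non-zero alias $(v,v')$ at a lag $r>0$. If $v$ and $v'$ are linearly dependent, then $Bv'$ is a real eigenvector of $e^{-rA}$. The complex eigenspaces of $e^{-rA}$ are sums of eigenspaces of $A$, so only finitely many real eigenspaces occur as $r$ varies. Each has dimension at most $m-d$, and so meets $\im B$ trivially for almost every $B$.

The triples $(r,v,v')$ with $r>0$, with $v$ and $v'$ independent, and with $|v|^2+|v'|^2=1$ form a manifold of dimension $2d$, which is empty if $d=1$. For each such triple the map $B\mapsto Bv-e^{-rA}Bv'$ is onto $\R^m$. The solutions $(B,r,v,v')$ of $Bv=e^{-rA}Bv'$ therefore form a manifold of dimension $md+2d-m<md$, whose projection to $B$ is a null set.
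\end{proof}

\subsection{Uniqueness without augmentation}\label{app:plain}

The matrix $[\,B,\ -e^{-rA}B\,]$ is real-analytic in $r$. Let $j$ be its maximal rank, and choose a minor of order $j$ that is not identically zero. Cramer's rule gives analytic maps $\xi_1,\dots,\xi_{2d-j}\colon\R\to V\times V$ that form a basis of $E_r(\A)$ outside the discrete zero set of this minor. By continuity they lie in $E_r(\A)$ for every $r$. We call them an \emph{analytic basis}.

\begin{lemma}\label{lem:gronwall}
Let $B$ be injective, and give the bounded variation paths $X$ and $X'$ the increment clock defined by $f$. If $Z=Z'\circ\psi$ for an increasing homeomorphism $\psi$, then $X=X'\circ\psi$.
\end{lemma}

\begin{proof}
Increment clocks commute with reparametrisation, so we may assume that $\psi$ is the identity of $[0,T]$. Then $dX=B^+e^{\rho A}dZ$ and $dX'=B^+e^{\rho'A}dZ$. Both ages therefore solve $\rho_t=\int_t^Tf(B^+e^{\rho_uA}dZ_u)$. They are bounded and $f$ is Lipschitz, so
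\[
|\rho_t-\rho'_t|\leq C\int_t^T|\rho_u-\rho'_u|\,|dZ_u|.
\]
Gronwall's inequality gives $\rho=\rho'$, and hence $X=X'$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:plain}]
(i) If $(v,v')$ is a non-zero alias at a lag $r\in(0,T)$, the two paths built at the end of the proof of Theorem~\ref{thm:structure} have the same EWS, and they differ when $\varepsilon<r$.

Conversely, suppose that there is no such alias, and let $X$ and $X'$ have the same EWS. For $r,r'\in[0,T)$, the identity $e^{-rA}Bv=e^{-r'A}Bv'$ forces either $v=v'=0$, or $r=r'$ and $v=v'$. With $Y$ and $\varrho$ as in (\ref{eq:double}) and $\Sigma=\{0,2T\}$, condition (\ref{eq:hyp}) therefore holds for $\tilde K=\chi(T-\varrho)I$, whatever the Lipschitz function $\chi\colon[0,T]\to\R$. Hence $S(\chi\cdot X)=S(\chi\cdot X')$.

Fix $t<T$, and let $\chi$ be one on $[0,t]$, zero on $[t+\varepsilon,T]$ and linear in between. Then $S(\chi\cdot X)=S(X)_{0,t}\otimes S(\chi\cdot X)_{t,t+\varepsilon}$. The supremum and the $q$-variation of $\chi$ both equal one, so the last factor tends to $\one$ as $\varepsilon\to0$, by Lemma~\ref{lem:weight}(iii). The same holds for $X'$. Thus $S(X)_{0,t}=S(X')_{0,t}$ for all $t<T$, and $X=X'$.

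(ii) Suppose that $E_r(\A)=\{0\}$ for some $r>0$. Then $B$ is injective, and by analyticity $E_r(\A)=\{0\}$ on some interval $(0,r_0]$. Passing to arclength does not change the EWS, and it turns the variation clock into the time clock. If $0<t-s\leq r_0$, then $X$ is not constant on $[s,t]$, so $S_{\A}(X;\theta)_{s,t}\neq\one$ by (i). Therefore $S(Z)_{s,t}=e^{-\rho_tA}S_{\A}(X;\theta)_{s,t}\neq\one$. By Lemma~\ref{lem:reduced}(ii) the signature path of $Z$ is injective. In particular, only a constant path has EWS $\one$. If two non-constant paths have the same EWS, then Theorem~\ref{thm:bgly} and Lemma~\ref{lem:gronwall} show that their arclength parametrisations agree.

Suppose instead that $E_r(\A)\neq\{0\}$ for all $r>0$. We construct a non-constant path with EWS $\one$. If $B$ is not injective, a segment in $\ker B$ is such a path. Otherwise take a member $(v(r),v'(r))$ of an analytic basis. Dividing it by a power of $r$ and then normalising, we may assume that it is continuous on some $[0,\varepsilon]$, with $|v(r)|+|v'(r)|=1$. Define $P$ on $[-\varepsilon,\varepsilon]$ by
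\begin{equation}\label{eq:cusp}
\dot P_{-r}=v'(r),\qquad\dot P_r=-v(r),\qquad0<r\leq\varepsilon.
\end{equation}
Its length over $[-r,r]$ is $r$, so its age satisfies $\rho_{-r}=\rho_r+r$. Its re-weighted path then satisfies
\[
\dot Z_{-r}=e^{-\rho_rA}e^{-rA}Bv'(r)=e^{-\rho_rA}Bv(r)=-\dot Z_r.
\]
Thus $Z$ is a path followed by its reversal, and $S(Z)=\one$.
\end{proof}

\subsection{Uniqueness for time-augmented paths}\label{app:augmented}

Write $\pi v=v^1$, and let $x$ and $z$ be the first levels of $X$ and $Z$.

\begin{proof}[Proof of Theorem~\ref{thm:augmented}\textup{(i)} and \textup{(ii)}]
In both cases $\theta$ has bounded variation, so $z=\int K\,dx$ is a Riemann--Stieltjes integral. Suppose that $z_s=z_t$ with $s<t$. Since $J_sK_s=I$, integration by parts gives
\[
0=\pi J_s(z_t-z_s)=(t-s)+\pi J_s\int_s^t(dK_u)(x_t-x_u).
\]
Hence, with a constant that does not depend on $s$ and $t$,
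\[
t-s\leq C\|\theta\|_{1,[s,t]}\sup_{u\in[s,t]}|x_t-x_u|.
\]
For the time clock this is impossible when $t-s$ is small, because $x$ is uniformly continuous. For an increment clock and $x\in W^{1,2}$, the right side is at most
\[
C'\|x\|_{1,[s,t]}^2\leq C'(t-s)\int_s^t|\dot x_u|^2\,du,
\]
so it is again impossible when $t-s$ is small. By Lemma~\ref{lem:reduced}(ii), the signature path of $Z$ is injective. If $X$ and $X'$ have the same EWS, Theorem~\ref{thm:bgly} gives $Z=Z'\circ\psi$. In case (ii), Lemma~\ref{lem:gronwall} gives $X=X'\circ\psi$, and the time channel shows that $\psi$ is the identity.

In case (i), put $\ell(r)=\pi B^+e^{rA}$. Both $\rho_u=T-u$ and $\sigma_u=T-\psi(u)$ are continuous and monotone, and they satisfy $d\rho=-\ell(\rho)\,dz$ and $d\sigma=-\ell(\sigma)\,dz$. Their difference $\delta=\rho-\sigma$ satisfies $d\delta=-\delta\,d\zeta$, where
\[
\zeta_t=\int_0^t\Big(\int_0^1\ell'(\sigma_u+y\delta_u)\,dy\Big)dz_u
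\]
is continuous, its integrand having bounded variation. On a compact interval on which $\delta\neq0$, the function $1/\delta$ has bounded variation, and $d\log|\delta|=-d\zeta$. Hence $|\delta|$ is bounded away from zero on each component of $\{\delta\neq0\}$. Since $\delta_T=0$, there is no such component. Thus $\psi$ is the identity, and $X=J\cdot Z=X'$.

It remains to prove sharpness in (ii). Identify $\R^2$ with $\mathbb{C}$, with time as the real part. Let $B=I$, and let $A$ be multiplication by $-i$. Then $v(r)=\frac i2e^{ir/2}$ and $v'(r)=\frac i2e^{-ir/2}$ form an alias at lag $r$, with $|v|+|v'|=1$. For $0<\varepsilon\leq\pi$, the path (\ref{eq:cusp}) is
\[
P_{\pm r}=\big(\pm(1-\cos\tfrac r2),\,-\sin\tfrac r2\big),
\]
and it has EWS $\one$ for the variation clock. It is a reparametrisation of the time-augmented path
\[
t\mapsto\big(t,\,-\sqrt{2|t|-t^2}\,\big),\qquad|t|\leq1-\cos\tfrac\varepsilon2,
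\]
which belongs to $W^{1,s}$ for every $s<2$. For each integer $n\geq T/2$, choose $\varepsilon$ so that this path has duration $T/n$, and concatenate $n$ copies. By Theorem~\ref{thm:structure}(i), these distinct paths on $[0,T]$ all have EWS $\one$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:augmented}\textup{(iii)}]
Suppose that $B$ is injective and that (\ref{eq:timefree}) holds. On an interval $[s,t]$ on which $\theta$ oscillates by at most $r_0$, condition (\ref{eq:hyp}) holds with the constant weight $\tilde K=\pi$. The path $\pi\cdot X$ has increment $t-s$, so Proposition~\ref{prop:transfer} shows that $S(Z)_{s,t}\neq\one$ when $s<t$. By Lemma~\ref{lem:reduced}(ii) and Theorem~\ref{thm:bgly}, two time-augmented clocked paths with the same EWS therefore satisfy $Z=Z'\circ\psi$.

The function $\rho-\rho'\circ\psi$ is continuous and vanishes at $T$. If it is not identically zero, then its modulus lies in $(0,r_0]$ on some non-degenerate compact interval. On that interval apply Lemma~\ref{lem:two} to $Z$, with $\Pi=KJ$, $\Pi'=(K'J')\circ\psi$, $M=\pi J$ and $M'=0$. Its hypothesis holds by (\ref{eq:lag}) and (\ref{eq:timefree}). It follows that $\pi\cdot X=M\cdot Z$ is constant there, which is impossible for a time channel. Hence $\rho=\rho'\circ\psi$, and $X=J\cdot Z=X'\circ\psi$. The time channel then shows that $\psi$ is the identity.

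For necessity, first let $v$ be a non-zero vector in $\ker B$. If $v^1=0$, then the paths $te_1$ and $t(e_1+v)$, with a common $\theta$, have the same EWS. If $v^1\neq0$, then the alias $(v,0)$ violates (\ref{eq:timefree}). It is therefore enough to treat the case in which (\ref{eq:timefree}) fails for every $r_0$.

In that case one of the functionals $v^1$ and $v'^1$ is not identically zero on some member of an analytic basis. It is then non-zero on $E_r(\A)$ for all $r\in\R$ outside a discrete set. By the symmetry between $E_r$ and $E_{-r}$, so is the other functional. Some linear combination $(v(r),v'(r))$ of the analytic basis thus has $v^1(r)>0$ and $v'^1(r)\neq0$ on an interval $(0,\varepsilon]$.

On $[-\varepsilon,\varepsilon]$ put $r(u)=\varepsilon-|u|$. Let $P$ have velocity $v(r(u))$ and age $0$, and let $P'$ have velocity $v'(r(u))$ and age $r(u)$. Their re-weighted paths coincide; let $g$ be the common signature. Let $P''$ be either $P'$ or its reversal, with the age reversed as well, chosen so that its first channel increases. Its re-weighted path has signature $g^{\pm1}$. All the ages vanish at both ends, so $P*P''$ and $P''*P$ are clocked paths, with $\theta=-\rho$. They have the same EWS, because $g$ commutes with $g^{\pm1}$.

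Their first channels increase strictly and have the same total increment. Multiply both paths by the constant that makes this increment $T$, and reparametrise each path and its age by the first channel. We obtain two time-augmented clocked paths with the same EWS. The age of the first vanishes on a neighbourhood of $0$, and the age of the second does not.
\end{proof}

\begin{remark}
For the time clock, $p<2$ and $d\geq2$, the results also settle the case of a non-injective lift. Write $B=[\,b,\ B_0\,]$ and $X_t=(t,y_t)$. Separation clearly requires $B_0$ to be injective. If $B_0$ is injective and $B$ is not, then $b=B_0c$ for some $c$, so $BX_t=B_0(y_t+ct)$, and Theorem~\ref{thm:plain}(i) applies to $(A,B_0)$. The EWS therefore separates time-augmented paths if and only if either $B$ is injective or $E_r(A,B_0)=\{0\}$ for every $r\in(0,T)$.
\end{remark}

\end{document}
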